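# A Short Proof of the Convergence of Weighted Clustered Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted Clustered Federated Learning (WeCFL) alternates weighted K-means on client models with local stochastic gradient descent (SGD). Ma, Long, Zhou, Jiang and Zhang state that, for suitable learning rates, its clustering objective converges and its learning objective decreases, with an explicit bound on the number of rounds. Their proof uses five lemmas. This note proves their convergence theorem and its rate, with the same assumptions and constants, from one two-line covariance lemma and standard facts about K-means and SGD. The lemma charges the cost of aggregation to the distance each client has just travelled, so trajectories of different clients are never compared. The argument also covers cases that the original statement includes but its proof does not: clients that change cluster, gradient noise in the aggregation bound, and gradients bounded only in expectation.

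## 1 Introduction

Federated learning (FL) [2] trains models on data that stay with their owners. When the clients fall into groups with different data distributions, clustered FL trains one model per group and learns the groups along the way. The analysis must then control two coupled quantities, a clustering objective $\mathcal F$ and a learning objective $\mathcal R$.

Ma et al. [1] address this for WeCFL. Their main result, Theorem 6.8, says that $\mathcal F$ converges and $\mathcal R$ decreases, and their Theorem 6.9 gives the rate. The difficult step is to bound the loss incurred when local models are replaced by centroids. They expand each local model into its $Q$ gradient steps and compare these steps across the cluster. That requires the members of a cluster to have started from the same model, and their sampled gradients to be close. Neither follows from the assumptions.

This note removes the comparison. It contributes the following.

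- One lemma bounds the cost of reassignment and aggregation together. It uses nothing about how the local models were produced.
- The lemma yields Theorems 6.8 and 6.9 of [1] with unchanged constants. Clusterability is used only once per round, for exact gradients at the centroid.
- The convergence of $\mathcal F$ takes one line in the case covered by the original proof. A second use of the lemma gives it under the weaker gradient bound that [1] actually assumes.

Section 2 reviews earlier work and Section 3 explains the idea. Sections 4 and 5 fix the problem and the algorithm. Section 6 states the results, numbered as in [1], and Section 7 concludes. Appendix A contains the complete proofs.

## 2 Related Work

### 2.1 Clustered federated learning

Clients can be grouped by their gradients [3], by the model that gives them the least loss [4, 5], or by the distance between their parameters, as in FeSEM [6]. WeCFL [1] is a weighted method of the last kind. The algorithm, the clusterability measure and the convergence statements studied here are due to [1]. Its authors continued this line of work in [7].

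### 2.2 Convergence analysis of FL

Analyses of local SGD [8, 9] control the drift of clients that start from a common model. They apply to each cluster if the partition is frozen, which some recent clustered analyses assume explicitly [10, Assumption A.4]. The closest earlier argument, and the point of comparison throughout this note, is Appendix A of [1].

Several ingredients below are classical. The monotonicity of K-means is Lloyd's [11]. The SGD descent estimate and its telescoping are standard [12]. Both also appear in [1], as does the use of convexity at the new centroid. The translation invariance of covariance is the usual route to Grüss-type and reverse Jensen inequalities [13]. Revealing independent variables one at a time is a standard martingale device. What is added here is the combination of translation invariance with the nearest-centroid rule, and its use for both objectives.

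The only theorem quoted without proof is Doob's: *a nonnegative supermartingale converges almost surely to a finite limit* [14, Chapter 11].

## 3 A Covariance Perspective on Aggregation

The proof of [1, Lemma A.4] bounds the mean distance from the local models to their new centroid by $\eta BQU$. Here $\eta$ is the learning rate, $U$ bounds the gradients, and $B$ measures their disagreement within a cluster.

This intermediate bound can fail. Take two equally weighted clients with the same loss, equal to $l(x)=x$ on the region visited, so that $B=0$. Start them at centroids $0$ and $1$, with exact gradients and $\eta=Q=1$. They move to $-1$ and $0$, and both join the first cluster. Each is then at distance $1/2$ from the new centroid.

Aggregation nevertheless costs nothing in this example. By convexity, its cost is at most a *covariance* between the clients' gradients and their models. A covariance does not change when either argument is translated. We may therefore measure the gradients from their mean, which gives a factor $BU$, and the models from the cluster's *old* centroid.

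A client chose that centroid because it was the nearest, so it is no farther away than the client's own starting point. This gives a factor $\eta QU$ in expectation. The product $\eta BQU^2$ is exactly the constant of [1].

## 4 Problem Formulation

There are $m$ clients and $K$ clusters. Client $i$ has a differentiable loss $l_i=\mathcal L(\cdot,D_i)$ on $\mathbb R^n$ and a weight $\lambda_i>0$. All norms are Euclidean.

| Notation | Meaning |
|---|---|
| $p_i$ | Normalized weight $\lambda_i/\sum_j\lambda_j$ |
| $\omega_i^t$ | Model that client $i$ brings to round $t$ |
| $k_t(i)$, $\Omega_k^t$ | Assignment and centroids computed in round $t$ |
| $x_i^{t,q}$ | Model of client $i$ after $q$ local steps, written $\Omega_k^{(t,M,q)}$ in [1] |
| $g_i^{t,q}$, $\eta_{t,q}$ | Stochastic gradient of $l_i$ at $x_i^{t,q}$, and learning rate |
| $\operatorname{av}_C z_i$ | Weighted mean $\sum_{i\in C}p_iz_i/\sum_{i\in C}p_i$ |

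The two objectives of [1, Eq. (4)], evaluated in round $t$, are

$$
\mathcal F_t=\sum_i p_i\|\omega_i^t-\Omega^t_{k_t(i)}\|^2,
\qquad
\mathcal R_t=\sum_i p_i\,l_i(\Omega^t_{k_t(i)}).
$$

## 5 Methodology

Fix the initial models $\omega_i^0$ and centroids $\Omega_k^{-1}$. If they are random, condition on them.

> **Algorithm 1 (WeCFL [1]).** For $t=0,1,\dots$:
>
> 1. **Expectation.** Choose $k_t(i)\in\arg\min_k\|\omega_i^t-\Omega_k^{t-1}\|$, breaking ties by a fixed rule.
> 2. **Maximization.** For $C=\{i:k_t(i)=k\}$, set $\Omega_k^t=\operatorname{av}_C\omega_i^t$. An empty cluster keeps its centroid.
> 3. **Distribution.** Set $x_i^{t,0}=\Omega^t_{k_t(i)}$.
> 4. **Local update.** Set $x_i^{t,q+1}=x_i^{t,q}-\eta_{t,q}g_i^{t,q}$ for $0\le q<Q$, and $\omega_i^{t+1}=x_i^{t,Q}$.

At each step, each client draws a fresh minibatch independently of the others. Write $\mathbb E_t$ for expectation given all draws before round $t$. The rates $\eta_{t,q}\ge0$ may depend on those draws. Put

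$$
G_i^{t,q}=\mathbb E_t\|\nabla l_i(x_i^{t,q})\|^2 .
$$

## 6 Convergence Analysis

### 6.1 Convergence Analysis of $\mathcal F$

**Assumption 6.1** (Unbiased and bounded gradients). At every point $x$, the stochastic gradient $g$ of $l_i$ satisfies $\mathbb Eg=\nabla l_i(x)$ and $\mathbb E\|g\|\le U$. In particular, $\|\nabla l_i(x)\|\le U$.

**Theorem 6.2** (Convergence of $\mathcal F$). *Under Assumption 6.1, if $\eta_{t,q}\le\|\omega_i^t-\Omega^t_{k_t(i)}\|/(QU)$ for all $i,t,q$, then $\mathcal F_t$ converges almost surely.*

**Remark 6.3** (Client-specific rates). The main theorem of [1] uses a shared rate $\eta_{t,q}$, as above. Its auxiliary Theorem 6.2 allows a rate for each client, and its proof there uses $\|g\|\le U$ for every update direction. Appendix A.1 covers client-specific rates in that case, and more generally when $\mathbb E\|g\|^2\le U^2$. No claim is made for client-specific rates under Assumption 6.1 alone, and the main theorem does not need one.

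### 6.2 Convergence Analysis of $\mathcal R$

**Definition 6.4** (Clusterability). The run has clusterability $B$ if, in every round, every nonempty cluster $C$ with centroid $\Omega$ satisfies

$$
\|\nabla l_i(\Omega)-\operatorname{av}_C\nabla l_j(\Omega)\|\le B\,\|\operatorname{av}_C\nabla l_j(\Omega)\|\qquad(i\in C).
$$

This is the condition of [1] just after distribution, when all members hold $\Omega$. The proof in [1] uses it at the later local steps as well.

**Assumption 6.5** (Convexity). Each $l_i$ is convex.

**Assumption 6.6** (Smoothness). For all $i,x,y$, we have $l_i(y)\le l_i(x)+\langle\nabla l_i(x),y-x\rangle+\frac\beta2\|y-x\|^2$.

**Assumption 6.7** (Bounded variance). At every $x$, the stochastic gradient satisfies $\mathbb E\|g\|^2\le\|\nabla l_i(x)\|^2+\sigma^2$.

**Theorem 6.8** (Convergence of WeCFL). *Suppose that Assumptions 6.1 and 6.5–6.7 hold, that the run has clusterability $B$, and that for all $i,t,q$,*

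$$
0<\eta_{t,q}<\min\left\{\frac{\|\omega_i^t-\Omega^t_{k_t(i)}\|}{QU},\ \frac{G_i^{t,q}-BU^2}{G_i^{t,q}+\sigma^2}\cdot\frac2\beta\right\}.
\tag{1}
$$

*Then $\mathcal F_t$ converges almost surely, and $\mathbb E_t\mathcal R_{t+1}<\mathcal R_t$ in every round. Hence, for losses bounded below, $\mathbb E\mathcal R_t$ converges and $\mathcal R_t$ converges almost surely.*

**Theorem 6.9** (Convergence rate of WeCFL). *Suppose that Assumptions 6.1 and 6.5–6.7 hold, that the run has clusterability $B$, and that the rate is a constant $\eta>0$. Let $\Delta=\mathcal R_0-\mathcal R^*$, where $\mathcal R^*$ is the infimum of the learning objective. Let $\epsilon>0$ satisfy*

$$
\gamma:=\epsilon\Big(\eta-\frac{\beta\eta^2}2\Big)-\frac{\beta\eta^2}2\sigma^2-\eta BU^2>0 .
$$

*Then every positive integer $T\ge\Delta/(Q\gamma)$ satisfies*

$$
S_T:=\frac1{TQ}\sum_{t=0}^{T-1}\sum_{q=0}^{Q-1}\sum_ip_i\,\mathbb E\|\nabla l_i(x_i^{t,q})\|^2\le\epsilon .
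$$

**Remark 6.10** (Reading of the statements). As in the proof in [1], the decrease of $\mathcal R$ is in expectation. With exact gradients it is a deterministic strict decrease. Two conditions implicit in [1] are written out: a finite limit needs a lower bound on the objective, and the bound on $T$ needs a positive denominator. Thus Theorem 6.9 gives an $O(1/T)$ rate down to a floor determined by $\eta$, $\sigma$ and $B$.

## 7 Conclusion

To show that WeCFL converges, one need not show that the models within a cluster stay close. It is enough that aggregation costs at most a covariance, which the nearest-centroid rule bounds by the clients' own displacements. Each client can then be analyzed as an ordinary SGD run, however the partition changes.

## A Proof of Convergence Analysis

Let $\rho_i^t=\|\omega_i^{t+1}-x_i^{t,0}\|$ be the displacement of client $i$ in round $t$. Then

$$
\|\omega_i^{t+1}-\Omega^t_{k_{t+1}(i)}\|\le\rho_i^t,
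\qquad
\mathbb E_t\rho_i^t\le U\sum_q\eta_{t,q}.
\tag{2}
$$

The first bound holds because $x_i^{t,0}$ is among the centroids from which the client chooses the nearest. The second follows from the triangle inequality and Assumption 6.1.

**Lemma A.1** (Covariance bound). *Let $C$ be a nonempty cluster of round $t+1$, with centroid $\Omega=\Omega_k^{t+1}$. If vectors $a_i$, $i\in C$, lie within distance $A$ of their mean $\bar a=\operatorname{av}_Ca_i$, then*

$$
\operatorname{av}_C\langle a_i,\Omega-\omega_i^{t+1}\rangle\le A\operatorname{av}_C\rho_i^t .
$$

*Proof.* Both $\Omega-\omega_i^{t+1}$ and $a_i-\bar a$ have mean zero on $C$, so

$$
\operatorname{av}_C\langle a_i,\Omega-\omega_i^{t+1}\rangle
=\operatorname{av}_C\langle a_i-\bar a,\Omega-\omega_i^{t+1}\rangle
=\operatorname{av}_C\langle a_i-\bar a,\Omega_k^t-\omega_i^{t+1}\rangle .
$$

Apply Cauchy–Schwarz and (2). ∎

### A.1 Proof of Theorem 6.2

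A weighted mean minimizes the weighted sum of squared distances, so (2) gives

$$
\mathcal F_{t+1}\le\sum_ip_i(\rho_i^t)^2 .
\tag{3}
$$

**The case treated in [1].** If $\|g\|\le U$ always, the rate condition gives $\rho_i^t\le\|\omega_i^t-x_i^{t,0}\|$, so $0\le\mathcal F_{t+1}\le\mathcal F_t$ and we are done. If only $\mathbb E\|g\|^2\le U^2$, the triangle inequality in $L^2$ gives $\mathbb E_t\mathcal F_{t+1}\le\mathcal F_t$ in the same way, and Doob's theorem applies. Both arguments allow client-specific rates.

**The general case.** Let $d_t=\min_i\|\omega_i^t-x_i^{t,0}\|$. The rate condition and (2) give $\mathbb E_t\rho_i^t\le d_t$ for every $i$. We claim that

$$
d_{t+1}\le\sum_ip_i\rho_i^t .
\tag{4}
$$

We may assume $d:=d_{t+1}>0$. In a cluster $C$ as in Lemma A.1, put $v_i=\Omega-\omega_i^{t+1}$, $s=\operatorname{av}_C\|v_i\|$ and $a_i=d\,v_i/\|v_i\|$. Since the $v_i$ have mean zero and norm at least $d$,

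$$
\|\bar a\|=\|\operatorname{av}_C(a_i-v_i)\|\le s-d,
\qquad\text{so}\qquad
\|a_i-\bar a\|\le s .
$$

The lemma gives $ds\le s\operatorname{av}_C\rho_i^t$. Dividing by $s$ and averaging over clusters proves (4).

Now reveal each round's minibatches one client at a time, and set

$$
Z_{t,j}=\sum_{i\le j}p_i\rho_i^t+\sum_{i>j}p_id_t\qquad(0\le j\le m).
$$

The increment $Z_{t,j}-Z_{t,j-1}=p_j(\rho_j^t-d_t)$ has nonpositive conditional mean, because clients sample independently. Also $Z_{t+1,0}\le Z_{t,m}$ by (4). In lexicographic order, $Z$ is therefore a nonnegative supermartingale, and it converges almost surely to a finite $d_\infty$.

Thus $d_t=Z_{t,0}\to d_\infty$. The increments tend to zero, so every $\rho_j^t\to d_\infty$ as well. Together with (3) and $d_{t+1}^2\le\mathcal F_{t+1}$, this gives $\mathcal F_t\to d_\infty^2$. ∎

### A.2 Proof of Theorem 6.8

The claim about $\mathcal F$ is Theorem 6.2. For $\mathcal R$, all expectations below are finite, since the rates are bounded and the losses are $U$-Lipschitz.

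In each cluster of round $t+1$, take $a_i=\nabla l_i(\Omega)$. Convexity gives $l_i(\Omega)-l_i(\omega_i^{t+1})\le\langle a_i,\Omega-\omega_i^{t+1}\rangle$, and clusterability gives $\|a_i-\bar a\|\le BU$. Applying Lemma A.1 and summing over clusters,

$$
\mathcal R_{t+1}\le\sum_ip_i\big(l_i(\omega_i^{t+1})+BU\rho_i^t\big).
\tag{5}
$$

For one local step, smoothness, unbiasedness and the variance bound give

$$
\mathbb E_t\big[l_i(x_i^{t,q+1})-l_i(x_i^{t,q})\big]\le-\eta_{t,q}G_i^{t,q}+\frac{\beta\eta_{t,q}^2}2\big(G_i^{t,q}+\sigma^2\big).
\tag{6}
$$

Sum (6) over $q$, insert it in (5), and bound $\mathbb E_t\rho_i^t$ by (2):

$$
\mathcal R_t-\mathbb E_t\mathcal R_{t+1}\ \ge\ \sum_{i,q}p_i\,\eta_{t,q}\Big[G_i^{t,q}-BU^2-\frac{\beta\eta_{t,q}}2\big(G_i^{t,q}+\sigma^2\big)\Big].
\tag{7}
$$

By (1), every term is positive. If the losses are bounded below, then $\mathbb E\mathcal R_t$ decreases to a finite limit, and Doob's theorem applies to $\mathcal R_t-\mathcal R^*$. ∎

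### A.3 Proof of Theorem 6.9

Inequality (7) holds for any bounded rates. Take expectations with $\eta_{t,q}=\eta$ and sum over $t<T$:

$$
\Big(\eta-\frac{\beta\eta^2}2\Big)S_T-\frac{\beta\eta^2}2\sigma^2-\eta BU^2
\le\frac{\mathcal R_0-\mathbb E\mathcal R_T}{TQ}\le\frac\Delta{TQ}\le\gamma .
$$

Hence $(\eta-\beta\eta^2/2)(S_T-\epsilon)\le0$. The first factor is positive because $\gamma>0$, so $S_T\le\epsilon$. ∎

**Remark A.2** (Loss before aggregation). The appendix of [1] records the loss at the local models, $\widetilde{\mathcal R}_t=\sum_ip_il_i(\omega_i^t)$, and treats the rates of consecutive rounds as equal. Under that convention, combine (5) for round $t-1$ with (6) for round $t$. For $t\ge1$, this bounds $\mathbb E\widetilde{\mathcal R}_t-\mathbb E\widetilde{\mathcal R}_{t+1}$ below by the expectation of the right side of (7). The same expected decrease and telescoping therefore hold for that sequence too.
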